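# The Minimum Cost of Label-Flipping Attacks against Every Efficient Reward Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing analyses of preference poisoning compute the cost of steering one fixed training procedure. We determine the cost of defeating the best procedure a victim could run. The model is Bradley–Terry with bounded linear rewards, an arbitrary feature distribution, $n$ features, $N$ comparisons and $m$ labels per comparison.

Against a computationally unbounded victim, causing reward error $\Delta$ requires flipping a $\Theta(\Delta)$ fraction of the labels. Against polynomial-time victims, for $n^{1+\gamma}\le N\le n^{2-\gamma}$, the minimum fraction is
$$\Theta\big(\Delta\min\{1,\Delta\sqrt m\}\big).$$
The attack relies on the standard hardness hypothesis for planted constraint satisfaction. The matching defense is an unconditional convex program.

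With one label per comparison, no efficient defense in this regime improves on maximum likelihood by more than a constant factor. For every polynomial dataset size, order $\varepsilon^{-2}$ labels per comparison are necessary and sufficient for optimal robustness to a flip rate $\varepsilon$. A victim who selects the comparisons can afford these repetitions within the label budget needed for clean data, up to a logarithm.

## 1 Introduction

**Label flipping in alignment.** RLHF and DPO learn from annotators' choices between pairs of responses. Experiments show that reversing a small share of these choices can change the aligned model, and that the defenses tested help little (Wang et al. 2024; Wu et al. 2024).

**Attacks on a fixed pipeline.** Kusaka et al. (2025) asked how many flips such an attack needs. For a victim who maximizes likelihood, they expressed a continuous relaxation of the problem as a convex program and bounded its value. Their stated purpose was to guide the design of robust pipelines. A cost computed for one estimator does not reveal whether another estimator would do better.

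**Objective.** We seek the minimum cost of an attack that succeeds against every pipeline, together with a pipeline that forces the attacker to pay it.

**Contributions.** The answer depends on the victim's running time and on the number $m$ of labels per comparison, which Kusaka et al. call the granularity. The table gives the worst-case reward error at flip rate $\varepsilon$, omitting sampling error.

| Victim | Reward error |
|---|---|
| Unbounded time | $\Theta(\varepsilon)$ for every $m$ |
| Our convex program | $O(\varepsilon+\varepsilon^{1/2}m^{-1/4})$ |
| Any polynomial-time pipeline, $N\le n^{2-\gamma}$ | $\Omega(\varepsilon+\varepsilon^{1/2}m^{-1/4})$ |
| Any polynomial-time pipeline, $N\le n^{\kappa}$ | $\Omega_\kappa\big(\varepsilon\,(m\varepsilon^2)^{-1/(8\kappa+16)}\big)$ |

The last two rows are conditional on Assumption 1. None of the constants depends on the dimension or on a condition number.

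Repeated annotation therefore leaves the statistical limit unchanged, since the attacker may flip all copies of a label. What it changes is whether that limit can be reached efficiently.

## 2 Preliminaries

A comparison consists of a prompt $x$ and two responses $y,z$. An embedding $\phi$ turns it into the feature vector $a=\phi(x,y)-\phi(x,z)\in\mathbb R^n$. A reward vector $r$ defines the *reward gap* $f(a)=r^\top a$. An honest annotator prefers $y$ with probability $\sigma(f(a))$, where $\sigma(u)=1/(1+e^{-u})$.

We evaluate an estimate $\hat f$ on a fresh comparison by its error and its regret:
$$L(\hat f)=\mathbb E|\hat f-f|,\qquad \mathrm{Reg}(\hat f)=\mathbb E\big[|f|\,\mathbf 1\{\operatorname{sign}\hat f\ne\operatorname{sign}f\}\big].$$
Regret is the reward lost by choosing the response that $\hat f$ favors. Since $\mathrm{Reg}\le L$, we prove upper bounds for $L$ and lower bounds for $\mathrm{Reg}$.

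The error also controls the RLHF objective. Suppose $y,z$ are independent draws from a reference policy $\pi_{\rm ref}$, and use $\mathbb E_z\hat f$ as the learned reward. This is within $L(\hat f)$ of the centered true reward in $L^1(\pi_{\rm ref})$. Hence, among policies with $\pi\le C_0\pi_{\rm ref}$, optimizing it loses at most $C_0L(\hat f)$, with or without KL regularization.

Throughout, $c,C>0$ are absolute constants that may change between lines. A subscript marks any dependence.

A law $Q$ on $\{\pm1\}^k$ is *$t$-wise uniform* if any $t$ of its coordinates are uniformly distributed. Given a secret $s\in\{\pm1\}^n$, a *planted $Q$-clause* consists of uniformly random distinct indices $i_1,\dots,i_k$ and signs $b_1,\dots,b_k$ such that $(b_js_{i_j})_{j\le k}\sim Q$. A *random clause* has uniform signs instead.

**Assumption 1 (planted CSP hypothesis).** Fix $k$, $t\ge3$, $\gamma>0$ and a $t$-wise uniform $Q$ with full support. For a uniformly random secret, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $n^{(t+1)/2-\gamma}$ planted $Q$-clauses from random clauses.

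This is the usual hypothesis for noisy planted CSPs, in the line of Feige (2002). Feldman, Perkins and Vempala (2018) prove the corresponding bound for statistical algorithms. Kothari et al. (2017) prove the corresponding refutation bound for sum-of-squares.

## 3 Related Works

Besides Kusaka et al., Nika et al. (2025) and Yang, Xu and Lai (2026a) study the cost of attacking specified RLHF or DPO learners. On the defense side, Yang, Xu and Lai (2026b) analyze trimmed DPO, with bounds that scale inversely with the least eigenvalue of the feature covariance. Mandal et al. (2025) also allow corrupted trajectories, and obtain nearly linear dependence on $\varepsilon$ under a uniform coverage assumption. Awasthi et al. (2022) analyze trimmed likelihood for generalized linear models under distributional assumptions.

The closest lower bound is due to Diakonikolas, Kong and Stewart (2019). They show that statistical query algorithms with subquadratic estimation complexity incur error $\Omega(\sqrt\varepsilon)$ in robust linear regression, where covariates may also be corrupted. We use their strategy of matching three moments of the covariates conditionally on the response. Our attacker must achieve this through label flips alone, at a price that is tight for every $m$. Encoding clauses as sparse feature vectors follows Daniely, Linial and Shalev-Shwartz (2013). Daniely (2016) proves strong hardness for noisy halfspaces, which correspond to unbounded reward gaps.

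Our loss behaves like that of Huber (1964), which Cantoni and Ronchetti (2001) adapted to binomial regression. We build it from the mid-$p$-value of Lancaster (1961), which makes it both convex and exactly calibrated. The slow estimators in Proposition 3 apply the minimum-distance method of Yatracos (1985).

## 4 Threat Model

**Victim.** An *instance* is a distribution of $a$ together with a vector $r$. The dataset contains $N$ independent comparisons, each with $m$ independent honest labels. Let $K_i$ count the labels that favor the first response in comparison $i$. A *pipeline* maps the poisoned dataset to a predictor $\hat f$, which need not be linear. It is *efficient* if training and prediction take polynomial time.

**Assumption 2.** $|f(a)|\le1$ almost surely.

**Attacker.** The attacker knows the instance and sees the whole dataset. With *budget* $\varepsilon$, it flips at most $\varepsilon mN$ labels and changes nothing else. The poisoned counts are $\tilde K_i$.

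Fix $m$ and let $N=N(n)\ge n$. Budget $\varepsilon$ *defeats a pipeline at level $\Delta$* if, for all large $n$, some instance and attack make $\mathrm{Reg}(\hat f)\ge\Delta$ with probability at least $1/3$. Let $\mathrm{cost}_{\rm all}(\Delta)$ be the infimum of the budgets that defeat every pipeline. Define $\mathrm{cost}_{\rm eff}(\Delta)$ in the same way for efficient pipelines.

**Theory and practice.** These costs are worst-case over instances. Another constant in Assumption 2 would change only the constants in our bounds. The range $n^{1+\gamma}\le N\le n^{2-\gamma}$ is a practical one: on the two larger datasets of Kusaka et al., $\log N/\log n$ lies between $1.3$ and $1.5$.

## 5 Minimum Cost Attack

**Theorem 1.** Fix $m\ge1$, $\gamma\in(0,1/2)$ and $\Delta\in(0,1]$, and let $n^{1+\gamma}\le N\le n^{2-\gamma}$. Then, with absolute constants,
$$\mathrm{cost}_{\rm all}(\Delta)=\Theta(\Delta),\qquad \mathrm{cost}_{\rm eff}(\Delta)=\Theta\big(\Delta\min\{1,\Delta\sqrt m\}\big).$$
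Only the upper bound on $\mathrm{cost}_{\rm eff}$ uses Assumption 1.

The theorem follows from the results below. All proofs are in the Appendix.

### 5.1 Fixed Embedding

For $u\in\mathbb R$, let $K'\sim\mathrm{Bin}(m,\sigma(u))$ and define
$$\psi(u,K)=\Pr[K'>K]-\Pr[K'<K],\qquad \ell(u,K)=\int_0^u\psi(v,K)\,dv .$$
We call $\ell$ the *rank loss*, because its slope records where the observed count ranks among counts simulated from the model. For $m=1$ we have $\psi=\sigma(u)-K$, so $\ell$ is the Bradley–Terry negative log-likelihood up to a constant.

The defense solves
$$\min_{r'}\ \frac1N\sum_{i=1}^N\ell(r'^\top a_i,\tilde K_i)\quad\text{subject to}\quad |r'^\top a_i|\le1\ \text{ for all }i \tag{1}$$
to accuracy $1/(mN)$. It outputs $\hat f(a)=\hat r^\top a$ clipped to $[-1,1]$. The program is convex, is solvable in polynomial time, and does not involve $\varepsilon$.

**Theorem 2.** Let $\Lambda=n\log(3mN)+\log(2/\delta)$. With probability at least $1-\delta$ over the honest data, every attack with budget $\varepsilon$ leaves
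$$L(\hat f)\le C\Big(\varepsilon+\varepsilon^{1/2}m^{-1/4}+\sqrt{\Lambda/(mN)}+\Lambda/N\Big). \tag{2}$$

The second term in (2) can be removed with exponential time, or with much more data.

**Proposition 3.** For every $m$:

(a) Some pipeline achieves $L\le C(\varepsilon+\sqrt{\Lambda/(mN)}+\Lambda/N)$ with probability at least $1-\delta$.

(b) For $\varepsilon\le1/4$, some pipeline achieves $L\le C\varepsilon$ with probability at least $0.9$, using $n^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ comparisons and time polynomial in the size of the dataset.

(c) Any budget $\varepsilon\le1$ defeats every pipeline at level $\varepsilon$.

With subquadratic data, efficient pipelines cannot remove that term.

**Theorem 4.** Suppose Assumption 1 holds, $m\varepsilon^2\le1$ and $N\le n^{2-\gamma}$. Then budget $\varepsilon$ defeats every efficient pipeline at level $c\,\varepsilon^{1/2}m^{-1/4}$.

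In the hard instance, almost all comparisons have a small reward gap and a few have a much larger one. The attacker spends its flips so that these few cancel the low-order statistics of the rest. It treats each comparison separately, runs in linear time, and does not need to know the pipeline.

Larger polynomial datasets still leave a polynomial gap.

**Theorem 5.** Suppose Assumption 1 holds, $m\varepsilon^2\le1$ and $N\le n^\kappa$ for an integer $\kappa\ge2$. Then budget $\varepsilon$ defeats every efficient pipeline at level $c_\kappa\,\varepsilon\,(m\varepsilon^2)^{-1/(8\kappa+16)}$.

**Remark.** Fix $\kappa$ and let $n^{1+\gamma}\le N\le n^\kappa$. By Theorem 2, $m\ge\varepsilon^{-2}$ gives error $O(\varepsilon)$ efficiently. By Theorem 5, an efficient guarantee of $A\varepsilon$ requires $m\ge c_{A,\kappa}\,\varepsilon^{-2}$. So the critical granularity is $\Theta(\varepsilon^{-2})$ at every polynomial dataset size.

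### 5.2 Adaptive Embedding

Theorems 4 and 5 place no restriction on the form of $\hat f$, so they also cover victims who train an embedding. The statistical guarantee of the rank loss extends as well.

**Proposition 6.** Let $\mathcal F$ be any class of $[-1,1]$-valued gap functions that contains the true gap. Suppose $\mathcal F$ has a $1/(mN)$-net in the supremum norm of size at most $\delta e^\Lambda/2$, where $\Lambda\ge1$. Then, with probability at least $1-\delta$, every minimizer of the poisoned rank loss over $\mathcal F$ satisfies (2).

This includes bounded neural reward models and bounded implicit DPO rewards. The minimization may then be nonconvex, as it already is for the usual loss.

### 5.3 Practical Annotation Design

Even clean data require $\Omega(n/\varepsilon^2)$ labels for error $\varepsilon$, as the case of $n$ unrelated comparisons shows. A victim can spend nearly this budget on few comparisons and many repetitions:

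1. Generate $M=\lceil C(n/\varepsilon)\log(2n/\varepsilon)\rceil$ unlabeled comparisons and compute their $\ell_1$ Lewis weights $\lambda_j$.
2. Draw $N=\lceil Cn\log(2n/\varepsilon)\rceil$ of them independently, with probabilities $p_j=\frac1{2M}+\frac{\lambda_j}{2\sum_l\lambda_l}$.
3. Collect $m=\lceil\varepsilon^{-2}\rceil$ labels for each draw.
4. Solve (1), giving a draw of comparison $j$ the weight $1/(Mp_j)$.

**Corollary 7.** This pipeline uses $O(n\varepsilon^{-2}\log(2n/\varepsilon))$ labels and $\mathrm{poly}(n,1/\varepsilon)$ time. On every instance, with probability at least $0.9$, it has $L\le C\varepsilon$ under every attack with budget $\varepsilon$.

## 6 Discussion

With single labels and subquadratic data, a flip fraction of order $\Delta^2$ causes regret $\Delta$ in the worst case. Under Assumption 1, no efficient change of loss function or filter raises this cost by more than a constant factor. Repeated annotation raises it to order $\Delta$, which is the most any victim can enforce.

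Several questions remain. For $N\ge n^2$ we have located the critical granularity, but the exact error below it is open: Theorems 2 and 5 give different powers of $m\varepsilon^2$. The lower bounds are conditional, hold $m$ and $\varepsilon$ fixed as $n$ grows, and count unlabeled comparisons toward $N$. The defense assumes that honest repetitions are independent and follow the model. We have not tested it on human data.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

Put $H(s)=\min\{\sqrt m\,s^2,|s|\}$ and $\xi=1/(mN)$. We use two lemmas, proved in A.2 and A.3.

**Lemma 8.** The rank loss is convex and 1-Lipschitz in $u$. For $u,u'\in[-1,1]$, the difference $D(K)=\ell(u',K)-\ell(u,K)$ satisfies:

(i) $|D(K+1)-D(K)|\le C\min\{|u'-u|/\sqrt m,\ 1/m\}$.

(ii) $\mathbb E\,D(K)\ge cH(u'-u)$ when $K\sim\mathrm{Bin}(m,\sigma(u))$.

**Lemma 9.** Fix the comparisons, weights $\omega_i\in[0,2]$, and a set $\mathcal K\subseteq[-1,1]^N$ that contains the vector $u^*$ of true gaps. Suppose $\mathcal K$ has a $\xi$-net in $\ell_\infty$ of size at most $\delta e^\Lambda/2$, where $\Lambda\ge1$. With probability at least $1-\delta/2$, for every attack with budget $\varepsilon$, every $\xi$-approximate minimizer $\hat u\in\mathcal K$ of $\frac1N\sum_i\omega_i\ell(u_i,\tilde K_i)$ satisfies
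$$\frac1N\sum_i\omega_i|\hat u_i-u_i^*|\le C\Big(\varepsilon+\varepsilon^{1/2}m^{-1/4}+\sqrt{\frac{\Lambda}{mN}}+\frac{\Lambda}{N\sqrt m}\Big).$$

*Proof of Theorem 2.* The feasible prediction vectors in (1) form the unit ball of a normed space of dimension at most $n$. This ball has a $\xi$-net of size at most $(3mN)^n$. Lemma 9 with $\omega_i=1$ therefore bounds the error on the sample.

To pass to fresh comparisons, consider the sets $A=\{a:|\mathrm{clip}(r'^\top a)-r^\top a|>s\}$, over all $r'$ and $s\in[0,2]$. Each is a Boolean combination of a bounded number of affine halfspaces, so the family has VC dimension $O(n)$. The Vapnik–Chervonenkis relative deviation bound gives, with probability at least $1-\delta/2$,
$$\Pr[A]\le2\widehat{\Pr}[A]+C\Lambda/N\quad\text{for all such }A,$$
where $\widehat{\Pr}$ is the empirical frequency. Integrating over $s$ yields
$$L(\hat f)\le\frac2N\sum_i|\hat f(a_i)-f(a_i)|+\frac{C\Lambda}N. \tag{3}$$
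Together with Lemma 9, this proves (2). ∎

### A.2 Proof of Lemma 8

We have $\psi(u,K)=\mathbb E\operatorname{sign}(K'-K)$, with $\operatorname{sign}0=0$ here. This lies in $[-1,1]$ and is nondecreasing in $u$, which gives convexity and the Lipschitz bound.

(i) Let $b_K(p)=\binom mKp^K(1-p)^{m-K}$. Then
$$\psi(v,K)-\psi(v,K+1)=b_K(\sigma(v))+b_{K+1}(\sigma(v)).$$
For $v\in[-1,1]$ we have $\sigma(v)\in[1/4,3/4]$, so each term is at most $C/\sqrt m$. This gives the first bound. Also $\sigma'\ge1/6$ on $[-1,1]$, so
$$\int_{-1}^1b_K(\sigma(v))\,dv\le6\int_0^1b_K(p)\,dp=\frac6{m+1}.$$
This gives the second bound.

(ii) By symmetry assume $u'>u$, and let $v=u+2\theta\in[u,u']$. Take independent $K\sim\mathrm{Bin}(m,\sigma(u))$ and $K'\sim\mathrm{Bin}(m,\sigma(v))$, and pair their $m$ trials. Let $J$ be the number of pairs that disagree. Then $\mathbb EJ\ge m/3$.

Each disagreeing pair contributes $+1$ rather than $-1$ to $K'-K$ with odds $e^{2\theta}$. If $S_J$ denotes a sum of $J$ fair signs, then
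$$\mathbb E[\operatorname{sign}(K'-K)\mid J]=\frac{\mathbb E\sinh(\theta|S_J|)}{\cosh^J\theta}\ge\theta\sqrt{J/3}\;e^{-J\theta^2/2}.$$
For $\theta\le1/\sqrt m$, the inequality $\sqrt J\ge J/\sqrt m$ gives $\mathbb E\,\psi(v,K)\ge c\theta\sqrt m$. By monotonicity in $v$,
$$\mathbb E\,\psi(v,K)\ge c\min\{\sqrt m\,(v-u),1\}\quad\text{for all }v\in[u,u'].$$
Integrating over $v$ proves (ii). ∎

### A.3 Proof of Lemma 9

For $u\in\mathcal K$, write $d_i=u_i-u_i^*$ and define
$$\bar H(u)=\frac1N\sum_i\omega_iH(d_i),\qquad R(u)=\frac1N\sum_i\omega_i\big(\ell(u_i,K_i)-\ell(u_i^*,K_i)\big).$$
By Lemma 8(ii), $\mathbb ER(u)\ge c\bar H(u)$. By Lemma 8(i), one label of comparison $i$ changes $R(u)$ by at most
$$\frac{C\omega_i}N\min\{|d_i|/\sqrt m,\ 1/m\}. \tag{4}$$
Since $\min\{s^2,1/m\}\le H(s)/\sqrt m$, the squares of (4) over all $mN$ labels sum to at most $C\bar H(u)/(N\sqrt m)$. McDiarmid's inequality gives
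$$\Pr[R(u)<c\bar H(u)/2]\le\exp\big(-c'N\sqrt m\,\bar H(u)\big).$$
By a union bound, with probability at least $1-\delta/2$, every net point satisfies
$$\bar H(u)\le C\max\Big\{R(u),\ \frac\Lambda{N\sqrt m}\Big\}.$$

This event does not depend on the attack. By (4), flipping $\varepsilon mN$ labels changes $R(u)$ by at most $C\varepsilon$ for every $u$. Hence $R(\hat u)\le C\varepsilon+\xi$. Both $R$ and $\bar H$ are 4-Lipschitz in $\ell_\infty$, so passing to a nearest net point gives
$$\bar H(\hat u)\le C\big(\varepsilon+\Lambda/(N\sqrt m)\big).$$
Finally, $|s|\le H(s)+(H(s)/\sqrt m)^{1/2}$. Average this with the weights $\omega_i$ and apply Cauchy–Schwarz. ∎

### A.4 Proof of Proposition 3

(a) Among the $r'$ feasible in (1), minimize
$$\max_h\Big|\frac1N\sum_ih(a_i)\big(\tilde K_i/m-\sigma(r'^\top a_i)\big)\Big|,$$
where $h$ ranges over $\pm1$-valued homogeneous halfspaces. These have at most $(N+1)^n$ sign patterns on the sample. By Hoeffding's inequality, with probability at least $1-\delta/2$ the true $r$ has value at most $\varepsilon'=\varepsilon+C\sqrt{\Lambda/(mN)}$. So does the minimizer $\hat r$.

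Taking $h(a)=\operatorname{sign}((\hat r-r)^\top a)$ gives $\frac1N\sum_i|\sigma(\hat r^\top a_i)-\sigma(r^\top a_i)|\le2\varepsilon'$. Now use $\sigma'\ge1/6$ and (3).

(b) Since $\sigma$ is analytic near $[-1,1]$, some polynomial $p_0$ of degree $D_0=O(\log(1/\varepsilon))$ is within $\varepsilon$ of it on that interval. There is also a polynomial $q$ of degree $D_1=O(\varepsilon^{-1}\log(1/\varepsilon))$ with $|q|\le1$ on $[-1,1]$ and $|q(s)-\operatorname{sign}s|\le\varepsilon$ for $\varepsilon\le|s|\le1$ (Diakonikolas et al. 2010). In particular $sq(s)\ge|s|-2\varepsilon$ on $[-1,1]$.

Minimize $\max_h|\frac1N\sum_ih(a_i)(\tilde K_i/m-p(a_i))|$ over $p$, where:

- $p$ is a polynomial of degree at most $D_0$ with values in $[0,1]$ on the sample;
- $h$ is a polynomial of degree at most $D_0D_1$ with values in $[-1,1]$ on the sample.

By duality this is a linear program. The tests $h$ lie in a space of dimension at most $d=(n+1)^{D_0D_1}$, so honest label noise contributes at most $\sqrt{d/N}$ in expectation. For $N\ge Cd/\varepsilon^3$, the candidate $p^*=p_0\circ f$ thus has value at most $3\varepsilon$ with probability $0.95$.

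The test $h=q(\hat p-p^*)$ then shows that $\hat p$ is within $8\varepsilon$ of $p^*$ in empirical $L^1$. Clip $\hat p$ to $[\sigma(-1),\sigma(1)]$ and apply $\sigma^{-1}$, which is 6-Lipschitz there. The clipped polynomials have pseudo-dimension at most $d$, so uniform convergence gives $L\le C\varepsilon$.

(c) Let $a=e_1$ always, and let $f=\pm\varepsilon$. Flip each label that agrees with $\operatorname{sign}f$ with probability $1-1/(2\sigma(\varepsilon))$. The labels become fair coins under either sign. The expected flipped fraction is $\sigma(\varepsilon)-1/2\le\varepsilon/4$, so the budget holds with probability $1-o(1)$. For one of the two signs, the pipeline chooses wrongly with probability at least $1/2-o(1)$, and its regret is then $\varepsilon$. ∎

### A.5 Proof of Theorem 4

We first give a reduction that also serves for Theorem 5. For $v\in\{\pm1\}^k$, write $S=\sum_jv_j$. Fix $\alpha\in(0,1/k]$, and set
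$$B_v=\mathrm{Bin}(m,\sigma(\alpha S)),\qquad G=G(K)=\frac{K-m/2}{\sqrt m}.$$
For a joint law $P$ of $(v,K)$, define
$$W(P)=\frac1{\sqrt m}\sum_{v,K}\big|P(v,K)-P(v)B_v(K)\big|\,|G(K)| .$$
A *guess* is a random sign $h$ that is independent of $K$ given $v$. Its regret is $\mathbb E_P[\alpha|S|\,\mathbf 1\{h\ne\operatorname{sign}S\}]$.

**Lemma 10.** Suppose Assumption 1 holds, and let $P$ be a fixed law with full support such that:

1. $P(\cdot\mid K)$ is $t$-wise uniform for every $K$.
2. $W(P)\le\varepsilon/2$.
3. For some function $g$ with $\mathbb E_Pg(K)=0$ and some $\theta>0$, every guess with regret at most $\Delta$ has $\mathbb E_P[h\,g(K)]\ge\theta$.

Then, for $N\le n^{(t+1)/2-\gamma}$, budget $\varepsilon$ defeats every efficient pipeline at level $\Delta$.

*Proof.* For a secret $s$, let $r=\alpha s$. Let $a=\sum_jb_je_{i_j}$, where the clause is planted with the $v$-marginal of $P$. Then $f(a)=\alpha S$, so Assumption 2 holds and the honest count has law $B_v$.

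The attacker moves each count from $B_v$ to $P(\cdot\mid v)$ by an optimal coupling, flipping uniformly chosen labels of the required sign. The label vector remains uniform given its count. By Kantorovich duality, the transport distance between two laws $\nu,\nu'$ on counts is at most $\sum_K|\nu(K)-\nu'(K)|\,|K-m/2|$. So the expected flipped fraction is at most $W(P)$. By the law of large numbers, the budget is exceeded with probability $o(1)$, and in that case the attacker does nothing.

Let $Q=\prod_{K=0}^mP(\cdot\mid K)$, a law on $m+1$ blocks of $k$ signs. It is $t$-wise uniform and has full support. Given a clause of length $k(m+1)$, draw $K$ from its marginal under $P$, form $a$ from block $K$, and attach a uniform label vector with count $K$. Planted $Q$-clauses yield the poisoned data above, up to the budget event. Random clauses yield $K$ independent of $a$.

Run the pipeline on $N$ such examples, and put $h=\operatorname{sign}\hat f$. Estimate $\mathbb E[h(a)g(K)]$ from $n$ further examples, and accept if the estimate is at least $\theta/2$. This uses at most $2N\le n^{(t+1)/2-\gamma/2}$ clauses for large $n$.

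For random clauses the mean is zero, so we accept with probability $o(1)$. For planted clauses, $h(a)$ is a guess once $s$ and $\hat f$ are fixed. So whenever $\mathrm{Reg}(\hat f)\le\Delta$, we accept with probability $1-o(1)$. Assumption 1 therefore forces $\Pr[\mathrm{Reg}(\hat f)\le\Delta]=o(1)$ over a random secret. ∎

*Proof of Theorem 4.* We apply Lemma 10 with $t=3$. For a large even integer $b$, set
$$k=8b^2,\qquad \alpha=\frac1{k\sqrt m},\qquad \tau=\frac bk=\frac1{8b}.$$
Typical comparisons will have $S=\pm b$, and hence reward gap $\pm\tau/\sqrt m$.

*Honest labels.* Let $B_\pm=\mathrm{Bin}(m,\sigma(\pm\tau/\sqrt m))$ and $\bar B=(B_++B_-)/2$. Then
$$B_\pm(K)=\bar B(K)\,(1\pm g(K)),\qquad g=\tanh(\tau G).$$
Under $\bar B$, the variable $G$ is symmetric, with $\mathbb EG^2\ge1/6$ and $\mathbb EG^4\le C$. Since $\tanh^2x\ge x^2-x^4$, for small $\tau$ we get
$$\mathbb Eg=0,\qquad \mathbb Eg^2\ge\tau^2/7,\qquad |g|\le\tau|G|. \tag{5}$$

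We identify a law of $S$ with the law of $v$ that is uniform given $S$. Such a law is 3-wise uniform exactly when the first three moments of $S$ are $0,k,0$. Let $\beta_g$ put mass $(1\pm g)/2$ at $S=\pm b$. Then
$$P_0(v,K)=\bar B(K)\,\beta_{g(K)}(v)=\beta_0(v)B_v(K)$$
has honest labels. We now correct its conditional moments.

*Matching three moments.* Fix $g\in(-1,1)$. Let $T=b\min\{\lceil1/|g|\rceil,4b\}$, with $T=4b^2$ if $g=0$, and let $\rho=b/T$. Then $T$ is even, and
$$b\le T\le k/2,\qquad |g|T\le2b,\qquad \rho\le\max\{|g|,2\tau\}.$$
Define
$$c_1=-g\rho(4-\rho^2)/3,\qquad c_2=g\rho(1-\rho^2)/6 .$$
These satisfy $c_1T+c_2(2T)=-gb$ and $c_1T^3+c_2(2T)^3=-gb^3$. Starting from $\beta_g$, perform three steps.

1. Add mass $|c_1|$ at $T\operatorname{sign}c_1$ and mass $|c_2|$ at $2T\operatorname{sign}c_2$. The first and third moments become zero. The added mass is $x\le\frac32|g|\rho$. The second moment becomes $V\le b^2+2|g|bT\le5b^2$.
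2. Add total mass $y=\frac{k(1+x)-V}{k^2-k}$, split equally between $\pm k$. Here $0\le y\le5/k=40\tau^2$. The second moment now equals $k$ times the total mass.
3. Add $\tau^2$ times the uniform law on $\{\pm1\}^k$, and normalize.

The result $Q_g$ is 3-wise uniform and has full support. It satisfies $Q_g\ge(1-q_g)\beta_g$, where $q_g\le x+y+\tau^2\le C(g^2+\tau^2)$.

Define $P(v,K)=\bar B(K)\,Q_{g(K)}(v)$, so condition 1 holds. The difference $E=P-P_0$ satisfies
$$\sum_v|E(v,K)|\le2\bar B(K)\,q_{g(K)}\le C\tau^2(1+G^2)\bar B(K). \tag{6}$$

*Cost.* The expression $P(v,K)-P(v)B_v(K)$ is linear in $P$ and vanishes for $P_0$. Since $|\alpha S|\le1/\sqrt m$, we have $\mathbb E_{B_v}|G|\le1$ for every $v$. Hence (6) gives
$$W(P)\le\frac1{\sqrt m}\sum_{v,K}|E(v,K)|\,(|G|+1)\le\frac{C\tau^2}{\sqrt m}.$$

*Test.* For small $\tau$, the marginal satisfies $P(v)\ge(1-2\,\mathbb Eq_g)\beta_0(v)\ge\beta_0(v)/2$. A guess with regret at most $\tau/(8\sqrt m)$ therefore errs with probability at most $1/4$ under $\beta_0$. By (5) and (6), for small $\tau$,
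$$\mathbb E_P[hg]\ge\mathbb Eg^2\cdot\mathbb E_{\beta_0}[h\operatorname{sign}S]-C\tau^3\ge\tau^2/14-C\tau^3\ge\tau^2/20 .$$
So condition 3 holds with $\Delta=\tau/(8\sqrt m)$.

Choose the least even $b$ for which $\tau$ is small enough and $C\tau^2/\sqrt m\le\varepsilon/2$. Since $\varepsilon\sqrt m\le1$, this gives $\tau\ge c(\varepsilon\sqrt m)^{1/2}$. Hence $\Delta\ge c\,\varepsilon^{1/2}m^{-1/4}$. ∎

### A.6 Proof of Theorem 5

Let $t=2\kappa$, and let $k$ be the largest power of two with $k^{t+4}\le1/(\varepsilon\sqrt m)$. If $k$ is bounded by a constant depending on $t$, Proposition 3(c) already gives the claim. So assume $k$ is large.

*Feature law.* Evaluate a random polynomial of degree at most $t$ over $\mathbb F_k$ at all $k$ points, and apply a nontrivial additive character. The resulting sign vector is $(t+1)$-wise uniform. It equals the all-ones vector with probability at least $k^{-(t+1)}$.

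For $j=0,\dots,t$, let $\pi_j$ be the product law on $\{\pm1\}^k$ with coordinate means $\rho_j=j/(2t)$. Multiply the vector above coordinatewise by an independent draw from the uniform mixture of the $\pi_j$. The law $\mu$ of the product is $(t+1)$-wise uniform, and
$$\mu\ge\frac{\pi_j}{(t+1)k^{t+1}}\quad\text{for every }j.$$

*Cancelling low degrees.* The Vandermonde system $\sum_jw_j\rho_j^l=\mathbf 1\{l=1\}$, for $l=0,\dots,t$, has a solution depending only on $t$. Put
$$X=\frac S{\sqrt k},\qquad Y(v)=\frac1{\sqrt k}\sum_jw_j\frac{\pi_j(v)}{\mu(v)} .$$
For $|I|\le t$ and $v_I=\prod_{i\in I}v_i$, both $\mathbb E_\mu[Xv_I]$ and $\mathbb E_\mu[Yv_I]$ equal $k^{-1/2}\mathbf 1\{|I|=1\}$. So $X-Y$ is orthogonal under $\mu$ to all polynomials of degree at most $t$. Moreover,
$$\mathbb E_\mu|Y|\le C_t/\sqrt k,\qquad |X-Y|\le C_tk^{t+1}.$$

Let $\tau\le k^{-(t+3)}$ be chosen below. Put $\alpha=\tau/\sqrt{km}$, $B_0=\mathrm{Bin}(m,1/2)$ and $g=G\,\mathbf 1\{|G|\le k\}$. Define
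$$P(v,K)=\mu(v)B_0(K)\big(1+\tau(X-Y)\,g(K)\big).$$
For large $k$ this is strictly positive. Its marginals are $\mu$ and $B_0$. Orthogonality gives condition 1 of Lemma 10.

*Cost.* With $x=\tau X\in[-1,1]$,
$$\frac{B_v(K)}{B_0(K)}=\frac{e^{xG}}{\cosh^m(x/(2\sqrt m))}.$$
The denominator lies in $[1,e^{x^2/8}]$, so this ratio differs from $1+xG$ by at most $Cx^2(1+G^2)e^{|G|}$. Under $B_0$, the variable $G$ is sub-Gaussian uniformly in $m$. Therefore
$$\sqrt m\,W(P)\le C\tau^2+\tau\,\mathbb E|X|\;\mathbb E\big[G^2\mathbf 1\{|G|>k\}\big]+\tau\,\mathbb E|Y|\;\mathbb EG^2\le\frac{C_t'\,\tau}{\sqrt k},$$
where we may take $C_t'\ge1$. Set $\tau=\varepsilon\sqrt{mk}/(2C_t')$. Then $\tau\le k^{-(t+3)}$ by the choice of $k$, and condition 2 holds.

*Test.* Four-wise uniformity gives $\mathbb E|X|\ge1/\sqrt3$. A guess with regret at most $\Delta=\tau/(8\sqrt m)$ has $\mathbb E[hX]\ge1/\sqrt3-1/4$. For large $k$,
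$$\mathbb E_P[hg]=\tau\,\mathbb E_\mu[h(X-Y)]\;\mathbb Eg^2\ge\tau\,\mathbb Eg^2/5>0 .$$
Lemma 10 applies because $\kappa<(t+1)/2$. It gives the level
$$\Delta=\frac{\varepsilon\sqrt k}{16C_t'}\ge c_\kappa\,\varepsilon\,(m\varepsilon^2)^{-1/(8\kappa+16)}.\qquad∎$$

### A.7 Proof of Theorem 1

Since $N\ge n^{1+\gamma}$, the sampling terms in Theorem 2 and Proposition 3(a) vanish as $n\to\infty$. Take $\delta=0.1$.

Defeating the pipeline of Proposition 3(a) requires $\Delta\le C\varepsilon$. Defeating (1) requires $\Delta\le C(\varepsilon+\varepsilon^{1/2}m^{-1/4})$, and hence $\varepsilon\ge c\min\{\Delta,\Delta^2\sqrt m\}$. These are the two lower bounds.

Proposition 3(c) gives $\mathrm{cost}_{\rm eff}\le\mathrm{cost}_{\rm all}\le\Delta$. Let $c_0$ be the constant in Theorem 4. If $\Delta\sqrt m\ge c_0$, this bound suffices. Otherwise, $\varepsilon=\Delta^2\sqrt m/c_0^2$ satisfies $m\varepsilon^2\le1$, and by Theorem 4 it defeats every efficient pipeline at level $\Delta$. ∎

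### A.8 Proofs of Proposition 6 and Corollary 7

For Proposition 6, apply Lemma 9 to the restriction of $\mathcal F$ to the sample. Inequality (3) follows from a multiplicative Chernoff bound for each net element and a union bound. ∎

For Corollary 7, we use the sampling theorem of Cohen and Peng (2015). The $\ell_1$ Lewis weights of $M$ vectors in $\mathbb R^n$ sum to at most $n$ and can be approximated in polynomial time. Suppose $N$ indices are drawn independently with $Np_j\ge C\lambda_j\log N$. Then, with probability at least $0.99$,
$$\frac1N\sum_{i=1}^N\frac{|w^\top a_{j_i}|}{Mp_{j_i}}\ge\frac1{2M}\sum_{j=1}^M|w^\top a_j|\quad\text{for all }w\in\mathbb R^n .$$

Our probabilities meet this condition, and the weights $1/(Mp_j)$ are at most 2. Apply Lemma 9 with $\delta=0.05$ and $\Lambda=O(N)$. Since $m\ge\varepsilon^{-2}$, the left side is $O(\varepsilon)$ for $w=\hat r-r$. So the average error over the pool is $O(\varepsilon)$, and clipping does not increase it. Finally, apply (3) to the $M$ pool points. Its additive term is $O(n\log M/M)=O(\varepsilon)$. ∎
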